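# Stabilizing single-input stochastic linear systems with a decay margin: polynomial time under rank-one noise, exponentially many bits under one common Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The running time of known methods for computing a mean-square stabilizing gain depends on the optimal cost or on a similar unknown quantity. We ask whether a gain can be computed in time polynomial in the size of the data, for a rational single-input Itô system that can be stabilized with a given decay rate. The answer depends on how the noise enters. If every Brownian motion enters through a matrix of rank one, for instance if each state equation has its own Brownian motion, we give a polynomial-time algorithm. If all equations share one Brownian motion, no polynomial-time algorithm can write the gain in binary. We construct such systems of size polynomial in $N$, stabilizable with decay rate one, for which every stabilizer has norm at least $2^{2^N}$. With two inputs, the same happens under rank-one noise.

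## 1. Introduction

Policy iteration for stochastic linear quadratic control must be started from a stabilizing gain (Li et al. [2]). Following the deterministic work of Lamperski [3] and Perdomo et al. [4], Zhang and Jia [1] obtain such a gain by solving discounted problems with decreasing discount factors. Their bound on the number of iterations is proportional to the optimal undiscounted cost. Cao et al. [5] give a related construction, Jia et al. [6] study the best decay rate, and Lü and Wang [7] study stabilizability at arbitrary rates.

Stabilizers can also be found from a linear matrix inequality (Ait Rami and Zhou [8]). This alone does not give a polynomial-time algorithm, since all solutions of such an inequality may be doubly exponential (Porkolab and Khachiyan [10]). The missing ingredient, for either method, is a bound on the optimal cost in terms of the data.

This paper studies that bound for systems with one input. Let the coefficients be rational, with total binary length $L$. We prove three results.

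1. Suppose that each Brownian motion enters through a matrix of rank at most one, and that decay rate $\varepsilon\le1$ is achievable. Then the logarithm of the optimal cost is polynomially bounded in $L$ and $\log(1/\varepsilon)$. A stabilizer can be computed in polynomial time, and the best decay rate can be approximated on any given range (Theorem 3.1). No controllability or genericity is assumed.
2. In the model of [1], where one Brownian motion drives all equations, the cost bound fails. A single-input system can be stabilizable with decay rate one while every stabilizer needs $2^{L^{\Omega(1)}}$ binary digits (Theorem 3.2).
3. With two inputs, the cost bound fails even under rank-one noise (Theorem 4.1).

The first proof uses two classical ideas: the description of rank-one noise by a matrix of $H^2$ gains (Hinrichsen and Pritchard [16]), and disturbance decoupling by high gain (Willems and Willems [14], Willems [15]). The new point is that one bandwidth of polynomial bit length serves all noise channels at once.

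The second proof uses a chain of resonances at doubly exponential frequencies, which we hide in a quotient of a system with short coefficients. Arithmetic circuits were encoded in general semidefinite programs by Tarasov and Vyalyi [11]. The closest lower bounds we know are those of Ahmadi et al. [12] and Liu [13], who obtain gains of superpolynomial length for static *output* feedback. Here the whole state is measured and the design problem is convex.

Section 2 contains the preliminaries. Section 3 proves the two results on single-input systems, and Section 4 gives the example with two inputs.

**Notation.** We write $\succeq$ for the semidefinite order, $\operatorname{spr}$ for the spectral radius, $e_k$ for coordinate vectors, and $\langle s\rangle=1+|s|$. Matrices carry the spectral norm, except that matrix-valued states carry the Frobenius norm. For a function on the imaginary axis, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|$ is the $L^2$ norm, normalized as in Parseval's identity.

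## 2. Problem formulation and preliminaries

**A. Problem formulation**

Let $W_1,\dots,W_d$ be independent standard Brownian motions. We consider

$$dX=(AX+Bu)\,dt+\sum_{i=1}^d(C_iX+D_iu)\,dW_i,\qquad X\in\mathbb R^n,\ u\in\mathbb R^m. \tag{2.1}$$

The *size* $L$ of a rational system is the total binary length of all its entries. The model of [1] is the case $d=1$.

**Definition 2.1.** System (2.1) has *rank-one noise* if $\operatorname{rank}[C_i\ D_i]\le1$ for every $i$.

An example is $dX_k=(AX+Bu)_k\,dt+(CX+Du)_k\,dW_k$, $1\le k\le n$, with arbitrary $A,B,C,D$. Another is a system whose entries are perturbed by independent white noises.

**B. Mean-square stabilizers**

A gain $K$ is a *stabilizer* if $u=KX$ gives $\mathbb E|X(t)|^2\to0$ from every initial state. For $\alpha\in\mathbb R$, let $\mathcal K^{(\alpha)}$ be the set of stabilizers when $A$ is replaced by $A_\alpha=A-\alpha I$. These sets increase with $\alpha$. A gain in $\mathcal K^{(-\varepsilon)}$ achieves *decay rate* $\varepsilon$. We put

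$$\alpha^*=\inf\{\alpha:\mathcal K^{(\alpha)}\ne\emptyset\}.$$

The next lemma is standard; see [8] and Damm [9]. Its last assertion is the Perron–Frobenius theorem for the semidefinite cone.

**Lemma 2.1.** Put $F=A+BK$, $F_i=C_i+D_iK$ and $\mathcal T(P)=F^\top P+PF+\sum_iF_i^\top PF_i$. The following are equivalent.

- (a) $K$ is a stabilizer.
- (b) $\mathcal T(P)\prec0$ for some $P\succ0$.
- (c) $\mathcal T^*(\Sigma)\prec0$ for some $\Sigma\succ0$.
- (d) $F$ is Hurwitz and $\operatorname{spr}\Phi<1$, where $\Phi(\Theta)=\sum_iF_i\big(\int_0^\infty e^{Ft}\Theta e^{F^\top t}dt\big)F_i^\top$.

In this case $\mathcal T$ is Hurwitz and $-\mathcal T^{-1}$ preserves the semidefinite order. If $F$ is Hurwitz but $K$ is not a stabilizer, then

$$\Theta=\vartheta\,\Phi(\Theta)\quad\text{for some nonzero }\Theta\succeq0\text{ and some }0<\vartheta\le1. \tag{2.2}$$

Let $F$ be Hurwitz and $\Theta=\sum_k\xi_k\xi_k^\top$. We call the vectors $\xi_k$ *kicks*. For a linear function $\phi$ of the state, its energy is

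$$\|\phi\|^2=\sum_k\int_0^\infty|\phi(e^{Ft}\xi_k)|^2dt .$$

If $K$ is a stabilizer and $\Theta=\mathbb E X(0)X(0)^\top+\Phi(\Theta)$, then Itô's formula gives $\|\phi\|^2=\mathbb E\int_0^\infty|\phi(X)|^2dt$.

**C. The discounted cost**

For $u=KX$ and $\mathbb EX(0)X(0)^\top=I$, define

$$J_\alpha(K)=\mathbb E\int_0^\infty e^{-2\alpha t}(|X|^2+|u|^2)\,dt,\qquad J_\alpha^*=\inf_{K\in\mathcal K^{(\alpha)}}J_\alpha(K).$$

For a symmetric matrix $\Xi=\begin{pmatrix}\Sigma&U^\top\\U&*\end{pmatrix}$ of order $n+m$, put

$$\mathcal L_\alpha(\Xi)=A_\alpha\Sigma+\Sigma A_\alpha^\top+BU+U^\top B^\top+\sum_i[C_i\ D_i]\,\Xi\,[C_i\ D_i]^\top .$$

We call $\Xi$ *$\alpha$-feasible* if $\Xi\succeq0$ and $\mathcal L_\alpha(\Xi)+I\preceq0$.

**Lemma 2.2.** Every $K\in\mathcal K^{(\alpha)}$ gives a matrix $\Xi\succeq0$ with $\mathcal L_\alpha(\Xi)+I=0$ and $\operatorname{Tr}\Xi=J_\alpha(K)$. Conversely, if $\Xi$ is $\alpha$-feasible, then $K=U\Sigma^{-1}$ lies in $\mathcal K^{(\alpha)}$ and $J_\alpha(K)\le\operatorname{Tr}\Xi$.

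*Proof.* For the first claim, take the discounted integral of the second moment of $(X,u)$.

For the second, $\Sigma v=0$ implies $Uv=0$, and feasibility then gives $|v|^2\le0$. Hence $\Sigma\succ0$. Replacing the last diagonal block of $\Xi$ by $K\Sigma K^\top$ decreases $\Xi$ and keeps it feasible. By Lemma 2.1, $K\in\mathcal K^{(\alpha)}$ and $\Sigma\succeq\int_0^\infty e^{-2\alpha t}\,\mathbb EXX^\top dt$. ∎

## 3. Stabilizing single-input systems

**A. Rank-one noise**

In this part the system is rational, $m=1$, and $[C_i\ D_i]=v_i\varphi_i$ for a rational column $v_i$ and row $\varphi_i$. Let $\varepsilon\le1$ be a power of two. Fix $K\in\mathcal K^{(-\varepsilon)}$, with no bound on its size.

A number is *moderate* if it is at most $2^{(L+\log(1/\varepsilon))^{O(1)}}$. The letter $M$ denotes moderate numbers that do not depend on $K$ and may change from line to line.

The Kalman decomposition and Ackermann's formula give a rational $K_0$ of polynomial size such that $A+BK_0+\varepsilon I$ is Hurwitz. Consider

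$$\dot X=AX+Bu,\qquad u=K_0X+w,\qquad X(0)=v_j. \tag{3.1}$$

We identify signals with their Laplace transforms. The signal $\varphi_i\binom Xu$ equals $a_{ij}+h_iw$, where $a_{ij}$ is strictly proper and $h_i$ is proper. Both are rational functions of polynomial size. Let $\mathcal C=\{i:h_i\ne0\}$. Let $\rho_i\le n$ be the relative degree of $h_i$ for $i\in\mathcal C$, and put $\rho_i=\infty$ otherwise.

The nonzero $h_i$ have at most $nd$ zeros in total. So one of the lines $\operatorname{Re}s=-k\varepsilon/(2nd)$, $0\le k\le nd$, is at distance at least $\varepsilon/(4nd)$ from all of them. We shift $A$ to make this line the imaginary axis, and halve $\varepsilon$. This can only increase $J_0^*$. Lemma A.2 now gives, on the axis,

$$M^{-1}\langle s\rangle^{-\rho_i}\le|h_i(s)|\le M\langle s\rangle^{-\rho_i},\qquad i\in\mathcal C. \tag{3.2}$$

Let $w_j$ be the signal $w$ produced in (3.1) by $u=KX$. Put

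$$z_{ij}=a_{ij}+h_iw_j,\qquad G_{ij}=\|z_{ij}\|^2,\qquad G^+_{ij}=\int_0^\infty e^{2\varepsilon t}z_{ij}(t)^2dt .$$

The matrix $G^+$ has the same nonzero eigenvalues as the map $\Phi$ for $A+\varepsilon I$. Thus $\operatorname{spr}G^+<1$, and there is a positive vector $\nu$ with $G^+\nu\le\nu$.

Split $\int|z_{ij}|\,dt$ at a time $t_0$. The Cauchy–Schwarz inequality and $e^{2\varepsilon t}-1\ge2\varepsilon^2t^2$ give

$$\|z_{ij}\|_\infty\le (t_0G^+_{ij})^{1/2}+\Big(\frac{G^+_{ij}-G_{ij}}{2\varepsilon^2t_0}\Big)^{1/2}.$$

Optimizing over $t_0$ yields

$$G_{ij}^+\,(G^+_{ij}-G_{ij})\ge\varepsilon^2\|z_{ij}\|_\infty^4/8. \tag{3.3}$$

Let $\delta_j=\min_{i\in\mathcal C}\|z_{ij}\|_\infty$. Given a threshold $\delta_0>0$, call $j$ *pinned* if $\delta_j\le\delta_0$, and *free* otherwise. If $j$ is pinned and the minimum is attained at $i_0$, define

$$w_j^*=-a_{i_0j}/h_{i_0},\qquad z^*_{ij}=a_{ij}+h_iw_j^* .$$

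The control $w_j^*$ cancels one signal exactly, but it may be improper. For $i\notin\mathcal C$ and every $j$, put $z_{ij}^*=a_{ij}$.

**Lemma 3.1.** The threshold can be chosen with $1/\delta_0$ moderate so that the following hold whenever $w_j^*$ and $z_{ij}^*$ are defined.

- (a) All finite poles of $w_j^*$ lie in the open left half-plane.
- (b) If $z^*_{ij}\ne0$, then $\|z_{ij}\|_\infty\ge1/M$.
- (c) If $z_{ij}^*$ is strictly proper, then $\|z^*_{ij}\|^2\le(1-1/M)G_{ij}^+$.
- (d) If $z^*_{ij}$ is not strictly proper, then $\delta_j\ge(MG^+_{ij})^{-2n-2}$.

*Proof.* The numbers $M$ below do not depend on $\delta_0$, which is chosen last. For pinned $j$, (3.2) gives on the axis

$$|w_j-w_j^*|+|z_{ij}-z_{ij}^*|\le M\delta_j\langle s\rangle^n .$$

Write $w_j^*=P/R$ with coprime integer polynomials. The function $(P-Rw_j)/(s+1)^{n+\deg R}$ is analytic and bounded in the right half-plane. Its modulus there is therefore at most $M\delta_j$. At a root of $R$ in that half-plane its modulus would be at least $1/M$, by Lemma A.2. This proves (a).

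Take any positive $\delta\in[\delta_j,\delta_0]$ and put $\Lambda=\delta^{-1/(2n+2)}$. On the segment $|s|\le\Lambda$, the supremum and the $L^2$ norm of $z_{ij}-z^*_{ij}$ are at most $M\delta^{1/2}$. If $i\notin\mathcal C$, the difference vanishes and we take $\delta=\delta_0$.

By Lemma A.2, a nonzero $z^*_{ij}$ has modulus at least $1/M$ at some point of the axis with $|s|\le M$. This gives (b). If it is not strictly proper, the same holds for all $|s|\ge M$. Then $G_{ij}^+\ge\Lambda/M$, which gives (d).

If $z_{ij}^*$ is strictly proper, then $|z^*_{ij}|\le M/\langle s\rangle$ on the axis. Hence $\|z_{ij}^*\|^2\le G_{ij}+M\Lambda^{-1/2}$. Claim (c) is clear if $z^*_{ij}=0$ or $G_{ij}^+\ge2\|z^*_{ij}\|^2$. Otherwise $G_{ij}^+$ is moderate, and (b) and (3.3) give $G_{ij}^+-G_{ij}\ge1/M$. So (c) holds when $\delta_0$ is small enough. ∎

**Proposition 3.1.** If a rational single-input system has rank-one noise and $\mathcal K^{(-\varepsilon)}\neq\emptyset$, then $J_0^*$ is moderate.

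*Proof.* **Step 1: reduction to a matrix estimate.** We seek stable, strictly proper controls $\tilde w_j$ of moderate norm. We require that the matrix $\tilde G_{ij}=\|a_{ij}+h_i\tilde w_j\|^2$ has $\operatorname{spr}\tilde G<1$ and that $(I-\tilde G)^{-1}$ has moderate norm.

This suffices. Let $\Xi_j=\int\binom Xu\binom Xu^\top dt$ along (3.1) with $w=\tilde w_j$. Let $\Xi_0$ be the sum of the same integrals for $w=0$ and $X(0)=e_1,\dots,e_n$. Put $\nu^0_i=\varphi_i\Xi_0\varphi_i^\top$ and $\tilde\nu=(I-\tilde G)^{-1}\nu^0\ge0$. Then

$$\mathcal L_0\Big(\Xi_0+\sum_j\tilde\nu_j\Xi_j\Big)=-I+\sum_i(\nu^0+\tilde G\tilde\nu-\tilde\nu)_i\,v_iv_i^\top=-I .$$

The trace is moderate, so Lemma 2.2 applies.

Let $\mathcal R$ be the smallest set containing $\mathcal C$ such that $j\in\mathcal R$ and $a_{ij}\neq0$ imply $i\in\mathcal R$. Take $\tilde w_j=0$ outside $\mathcal R$. The rows of $\tilde G$ outside $\mathcal R$ vanish on the columns in $\mathcal R$. Their diagonal block has spectral radius at most $1-1/M$, by Lemma 3.1(c). By Lemma A.1(a), only the block on $\mathcal R$ remains to be treated. From now on all indices lie in $\mathcal R$.

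**Step 2: two classes of channels.** Draw an arc $j\to i$ when $z^*_{ij}$ is defined and nonzero. Paths may have length zero. Every vertex is reached by a path from $\mathcal C$.

On an arc $j\to i$, Lemma 3.1(b) and (3.3) give $G_{ij}^+\ge1/M$, and hence $\nu_j\le M\nu_i$. Consequently, if there is a path from $i$ to $j$, then $G_{ij}^+\le\nu_i/\nu_j$ is moderate.

Let $\mathcal B$ consist of the free indices and of those pinned $j$ for which some $z^*_{ij}$ is not strictly proper and has a path from $i$ to $j$. Lemma 3.1(d) shows that $\delta_j\ge1/M$ on $\mathcal B$. That is,

$$\|z_{ij}\|_\infty\ge1/M\qquad(j\in\mathcal B,\ i\in\mathcal C). \tag{3.4}$$

Let $T$ be the set of vertices with a path to $\mathcal B$, and let $S=\mathcal R\setminus T$. Every index in $S$ is pinned, and no arc leads from $S$ to $T$.

Any vertex of $T$ is joined to any other by a path to $\mathcal B$, one pair as in (3.4), and a path from $\mathcal C$. So $\nu_i/\nu_j$ and $G^+_{ij}$ are moderate for $i,j\in T$.

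Each $i\in T$ also has some $j\in T$ with $\|z_{ij}\|_\infty\ge1/M$. If $i\in\mathcal C$, use (3.4). Otherwise use its predecessor on a path from $\mathcal C$. Now (3.3) gives $\sum_{j\in T}G_{ij}\nu_j\le(1-1/M)\nu_i$. Therefore

$$\operatorname{spr}G_{TT}\le1-1/M. \tag{3.5}$$

**Step 3: levels.** Define

$$r_j=\min\{\rho_i:\ i\in T\text{ or there is a path from }i\text{ to }j\}\in\{0,\dots,n\}.$$

Then $r_i\le\rho_i$, and $r_i\le r_j$ on every arc $j\to i$. On $T$ the level has a constant value $r_T$, and $r_i\le r_T$ for all $i$.

For $j\in S$, write $w_j^*=w_j^\circ+\pi_j$, where $w_j^\circ$ is strictly proper and $\pi_j$ is a polynomial. We claim that

$$\deg\pi_j<r_j. \tag{3.6}$$

Otherwise, take an index $i$ attaining $r_j$. Then $z^*_{ij}$ is not strictly proper, so $j\to i$ is an arc. If $i\in T$, then $j\in T$. If $i$ has a path to $j$, then $j\in\mathcal B$. Both contradict $j\in S$.

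**Step 4: one bandwidth.** For $\Omega\ge1$, put

$$\theta(s)=(1+s)^{-2n-1}\sum_{k\le n}\binom{2n+1}{k}s^k,\qquad 
\tilde w_j=\begin{cases}w_j^\circ+\theta(s/\Omega)\,\pi_j,&j\in S,\\(1+s/\Omega)^{-n}\,w_j,&j\in T.\end{cases}$$

On the axis, $|\theta|\le M\min(1,|s|^{-n-1})$ and $|1-\theta|\le M\min(1,|s|^{n+1})$. Below, $M$ does not depend on $\Omega$.

For $j\in S$, let $\bar G_{ij}=\|z^*_{ij}\|^2$ if $z_{ij}^*$ is strictly proper, and $\bar G_{ij}=0$ otherwise. In the first case the new signal is $z_{ij}^*-(1-\theta(s/\Omega))h_i\pi_j$. In the second it is $a_{ij}+h_iw_j^\circ+\theta(s/\Omega)h_i\pi_j$. In both cases integration gives

$$\tilde G_{ij}^{1/2}\le\bar G_{ij}^{1/2}+M\Omega^{\deg\pi_j-\rho_i+1/2},$$

where the last term is absent if $h_i\pi_j=0$.

For $j\in T$, Step 2 and (3.2) give $\|\langle s\rangle^{-r_T}w_j\|\le M$. Writing $\theta_0=(1+s/\Omega)^{-n}$, the new signal is $\theta_0z_{ij}+(1-\theta_0)a_{ij}$. Hence $\|\tilde w_j\|\le M\Omega^n$, and

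$$\tilde G_{ij}^{1/2}\le G_{ij}^{1/2}+M\Omega^{-1/2}\quad(i\in T),\qquad \tilde G_{ij}^{1/2}\le M\Omega^{\max(r_T-\rho_i,\,0)}\quad(i\in S).$$

By Step 3, the matrix $\big(\Omega^{2(r_i-r_j)}\tilde G_{ij}\big)$, which is similar to $\tilde G$, is entrywise at most

$$\begin{pmatrix}G_{TT}&0\\M\mathbf 1\mathbf 1^\top&\bar G_{SS}\end{pmatrix}+M\Omega^{-1/2}\,\mathbf 1\mathbf 1^\top .$$

The first matrix has moderate entries. Its spectral radius is at most $1-1/M$, by (3.5) and Lemma 3.1(c). Its resolvent at $1$ is therefore moderate, by Lemma A.1(a). A Neumann series now shows that some moderate $\Omega$ meets the requirements of Step 1. ∎

For a number $R$, let $\mathcal F_\alpha$ be the set of $\alpha$-feasible matrices of trace at most $R$. Rational points can be separated from this convex set exactly, by symmetric Gaussian elimination. In time polynomial in the data and $\log R$, the ellipsoid method [17, Chapter 3] either finds a point of $\mathcal F_\alpha$ or concludes that it contains no Euclidean ball of radius $1/R$.

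> **Algorithm 1.** Bisection on the discount factor.
>
> 1. Set $K=0$, $\underline\alpha=-1/\varepsilon$ and $\bar\alpha=1+\operatorname{Tr}(A^\top A+\sum_iC_i^\top C_i)$.
> 2. While $\bar\alpha-\underline\alpha>\varepsilon$, run the ellipsoid method on $\mathcal F_\alpha$ for $\alpha=(\underline\alpha+\bar\alpha)/2$.
>    - If it finds $\Xi$, set $K=U\Sigma^{-1}$ and $\bar\alpha=\alpha$.
>    - Otherwise set $\underline\alpha=\alpha$.
> 3. Return $\bar\alpha$ and $K$.

**Theorem 3.1.** Consider a rational single-input system of size $L$ with rank-one noise, and let $\varepsilon\le1/2$ be a power of two. Take $R=2^{(L+\log_2(1/\varepsilon))^c}$ for a sufficiently large absolute integer $c$. Then Algorithm 1 runs in time polynomial in $L$ and $\log(1/\varepsilon)$. It returns $K\in\mathcal K^{(\bar\alpha)}$, where

$$\alpha^*\le\bar\alpha\le\max(\alpha^*,-1/\varepsilon)+2\varepsilon .$$

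In particular, $K$ is a stabilizer whenever decay rate $2\varepsilon$ is achievable.

*Proof.* Initially $K\in\mathcal K^{(\bar\alpha)}$, by Lemma 2.1 with $P=I$. Lemma 2.2 shows that this property is preserved. There are polynomially many rounds, and each $\alpha$ has polynomial size.

Suppose that $\mathcal K^{(\alpha-\varepsilon)}\ne\emptyset$. Proposition 3.1, applied to $A_\alpha$, gives an $\alpha$-feasible $\Xi$ of moderate trace. For large $c$, the ball of radius $1/R$ about $2\Xi+I/R$ lies in $\mathcal F_\alpha$. Thus a round can fail only if $\alpha\le\alpha^*+\varepsilon$. The bound on $\bar\alpha$ follows. ∎

**B. One common Brownian motion**

We first construct a system with very long coefficients that requires huge gains. We then realize it as a quotient of a system of polynomial size. Finally, we merge the Brownian motions.

For a system $\mathcal S$ and $|\varepsilon|<1$, let $\mathcal S^\varepsilon$ be obtained by adding $\varepsilon I$ to $A$ and multiplying every $C_i,D_i$ by $\sqrt{1+\varepsilon}$.

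Fix $N\ge4$ and $\omega=2^{N^\chi}$, where $\chi$ is a sufficiently large absolute integer. The symbol $\lesssim$ hides a factor $2^{N^{O(1)}}$ that does not depend on $\chi$. Any fixed positive power of $\omega$ absorbs such a factor. Put

$$\omega_j=\omega^{3^{j-1}},\quad k_j=4(N-j+1),\quad l_j=2\sum_{i\le j}k_i,\quad m_j=l_j-k_{j+1},\quad r=l_N,$$

$$g(p)=\prod_{j=1}^N\big(1+p^2/\omega_j^2\big)^{k_j}=\sum_{l=0}^rg_lp^l,\qquad c_j=\prod_{i\le j}\omega_i^{-2k_i}.$$

The coefficients $g_l$ are obtained from $0$, $1$ and $\omega^{-2}$ by $N^{O(1)}$ additions and multiplications. Let $\gamma_1,\dots,\gamma_q\in[0,1]$ be all values in this computation, padded with zeros so that $q=2b^2$ for an integer $b$. Write $g_l=\gamma_{k(l)}$.

In polynomial time we can compute dyadic numbers $\bar\gamma_k\in[0,1]$ such that $x_k=\gamma_k-\bar\gamma_k$ satisfies $|x_k|\le\omega^{-20N}$. Up to a dyadic constant, a sum gives $x_k=x_i+x_j$ and a product gives $x_k=\bar\gamma_jx_i+\bar\gamma_ix_j+x_ix_j$. Substituting successively for the linear terms, we obtain the exact identities

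$$x_k=a_k+x^\top S_kx,\qquad\|S_k\|\le2^q, \tag{3.7}$$

with rational $a_k,S_k$ of polynomial size.

Let $\mathcal Q$ be the following system, with states $Y_0,\dots,Y_{r-1},Z_1,\dots,Z_q$ and input $Y_r$:

$$\begin{aligned}dY_l&=(Y_{l+1}-Y_l)\,dt+\frac1{2N}\sum_{1\le j<N,\ l_j=l}Y_{m_j}\,dW_j,\\ dZ_i&=-Z_i\,dt+\sum_{k=1}^q(\beta Z_k+x_kY_0)\,dW_{ik}+\omega^{-1}f\,dW_{i0}.\end{aligned} \tag{3.8}$$

Here $\beta=(1-\omega^{-6})/b$, $y=\sum_{l\le r}g_lY_l$ and $f=Z_1+y$.

The $Z$ equations are nearly critical, so the input must make $f$ very small. This excites the zeros of $g$ at frequency $\omega_1$. The noise $W_1$ turns that oscillation into a disturbance whose cancellation excites frequency $\omega_2$, and so on. The next lemma makes this precise.

**Lemma 3.2.** Let $\varepsilon=\pm\omega^{-8}$, and apply to $\mathcal Q^\varepsilon$ a gain whose closed-loop drift is Hurwitz. Take one kick in each coordinate $Z_i$, and one kick of size $\kappa_j\ge0$ in each $Y_{l_j}$, $1\le j<N$. Suppose that $\kappa_j\le\|Y_{m_j}\|$, and put $\mu_j=c_j\|Y_{m_j}\|$.

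- (a) We have $\mu_j\le\omega_{j+1}^2\|y\|$ and $\|Y_0\|\le\omega^{9N}\|y\|$.
- (b) If also $\kappa_j\ge\|Y_{m_j}\|/(4N)$ for all $j$, and $\|f\|\le3\omega^{-2}\|Z_1\|$, then $\mu_j\ge\omega_{j+1}\|Z_1\|/\omega$ for all $j$.

*Proof.* We write Laplace transforms in the variable $p=s+1-\varepsilon$, on the line $\operatorname{Re}p=1-\varepsilon$. Put $\tau=|p|$, $c_0=1$, $m_0=0$ and $\Psi_i=c_ip^{m_i}/g$ for $0\le i<N$. Let $g^{[j]}$ be the part of $g$ of degree at most $l_j$.

The chain satisfies $\hat Y_{l+1}=p\hat Y_l-Y_l(0)$. A kick in a $Z$ coordinate therefore gives $c_i\hat Y_{m_i}=\Psi_i\hat y$. The kick in $Y_{l_j}$ gives

$$c_i\hat Y_{m_i}=\Psi_i\hat y+c_j\kappa_jT_{ij},\qquad T_{ij}=\Psi_i\,\frac{\mathbf 1_{i\le j}\,g-g^{[j]}}{c_j\,p^{l_j+1}}. \tag{3.9}$$

*Estimates for $g$.* Let $\Pi_j=c_j\tau^{l_j}=\prod_{i\le j}(\tau/\omega_i)^{2k_i}$. Then $g(\tau)\ge\Pi_j$ for all $\tau$, and $g(\tau)\lesssim\Pi_j$ on $[\omega_j,2\omega_{j+1}]$. The polynomial $g$ is even and has nonnegative coefficients. Comparing term by term with the two endpoints of this interval gives

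$$\begin{aligned}&|g^{[j]}|\lesssim\Pi_j,\qquad |g^{[j]}-g_{l_j}p^{l_j}|\lesssim\Pi_j(\omega_j/\tau)^2&&(\tau\ge\omega_j),\\&|g-g^{[j]}|\lesssim\Pi_j(\tau/\omega_{j+1})^2&&(\tau\le2\omega_{j+1}).\end{aligned} \tag{3.10}$$

Put $\varrho=\tau^{k_j}$ if $\omega_j/2\le\tau\le2\omega_j$ for some $j\le N$, and $\varrho=1$ otherwise. We always have $|1+p^2/\omega_j^2|\ge1/(2\omega_j)$. Outside the $j$th band, this factor is at least $\frac35(1+\tau^2/\omega_j^2)$. Hence $|g(p)|\gtrsim g(\tau)/\varrho$.

The numbers $\omega_j^{k_j}$ increase with $j\le N$. So for $i\ge1$ and $\tau\le2\omega_i$,

$$\varrho\,c_i\tau^{m_i}/\Pi_{i-1}\lesssim\omega_i^4(\tau/\omega_i)^{k_i+4}\lesssim\omega_i^3\tau. \tag{3.11}$$

For larger $\tau$ we use $c_i\tau^{m_i}/g(\tau)\le\tau^{-k_{i+1}}$. For $i=0$ we use $g(\tau)\ge\max(1,\Pi_1)$. We obtain $|\Psi_i|\lesssim\psi_i$, where $\psi_0=\omega^{8N}\tau^{-4}$ and, for $i\ge1$,

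$$\psi_i=\begin{cases}\omega_i^3\tau,&\tau\le2\omega_i,\\1,&\omega_{i+1}/2\le\tau\le2\omega_{i+1},\\\tau^{-4},&\text{otherwise}.\end{cases}$$

*Proof of (a).* If $j<i$, then $|T_{ij}|\lesssim\psi_i/\tau$. For $\tau\ge\omega_j$ this follows from (3.10). For $\tau\le\omega_j$ it follows from $|g^{[j]}|\le g(\tau)$, $\Pi_j\ge\Pi_{i-1}$ and (3.11).

If $j\ge i$, then $|T_{ij}|\lesssim\tau\psi_i/\omega_{j+1}^2$. For $\tau\le2\omega_{j+1}$ this follows from (3.10). For larger $\tau$ we have $\Pi_j\ge\Pi_{\max(i,1)}$, and so

$$|T_{ij}|\lesssim c_i\tau^{m_i-1}/\Pi_j+\psi_i/\tau\lesssim\psi_i/\tau.$$

For $i\ge1$, integration along the line gives $\|\psi_i/\tau\|\lesssim\omega_i^{7/2}$ and $\|\tau\psi_i\|\lesssim\omega_i^{11/2}$. Since $\omega_{i+1}^2=\omega_i^6$,

$$\omega_{j+1}^2\|T_{ij}\|\lesssim\omega^{-1/2}\omega_{i+1}^2\quad(i\ge1),\qquad\omega_{j+1}^2\|T_{0j}\|\lesssim\omega^{8N}.$$

Let $\mu=\max_j\mu_j/\omega_{j+1}^2$. By (3.9) and the triangle inequality,

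$$\mu\lesssim\omega^{-2}\|y\|+\omega^{-1/2}\mu,\qquad \|Y_0\|\lesssim\omega^{8N}(\|y\|+\mu).$$

This proves (a).

*Proof of (b).* We use induction on $j$. On the segment $|\operatorname{Im}p-\omega_j|\le1$ we have $|g|\lesssim\Pi_j\omega_j^{-k_j}$, and hence $|\Psi_j|\gtrsim\omega_j^4$.

Consider the kick in $Z_1$ if $j=1$, and the kick in $Y_{l_{j-1}}$ if $j>1$. Its response has the form $c_j\hat Y_{m_j}=\Psi_j(\hat f-E)$. We claim that $|E|\gtrsim\|Z_1\|/\omega$ on the segment.

For $j=1$, we have $E=\hat Z_1$ and $|E|=\sqrt{2(1-\varepsilon)}\,\|Z_1\|/\tau$. For $j>1$, the kick leaves $Z_1=0$, and (3.9) gives $E=\kappa_{j-1}g^{[j-1]}/p^{l_{j-1}+1}$. By (3.10) and $g_{l_{j-1}}\ge c_{j-1}$, we get $|E|\gtrsim\mu_{j-1}/\omega_j$. The claim follows from the induction hypothesis.

The assumed bound on $\|f\|$ is negligible in comparison. Therefore $\mu_j\gtrsim\omega_j^4\|Z_1\|/\omega$. Since $\omega_j^4=\omega_j\omega_{j+1}$, this proves (b). ∎

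**Lemma 3.3.** Put $\varepsilon_0=\omega^{-8}$. Then $\mathcal Q^{\varepsilon_0}$ is stabilizable, and $J_0^*(\mathcal Q^{-\varepsilon_0})\ge\omega_N$.

*Proof.* In both arguments below, $\Theta$ is diagonal and has equal entries at all $Z_i$. So all $\|Z_i\|$ have a common value $z$, and each of these entries equals $2(1-\varepsilon)z^2$. The corresponding entry of $\Phi(\Theta)$ is

$$(1+\varepsilon)\big(V+\omega^{-2}\|f\|^2\big),\qquad V=\sum_k\|\beta Z_k+x_kY_0\|^2 .$$

If $\|f\|\le2\omega z$, then Lemma 3.2(a) gives $\|x_kY_0\|\le\omega^{-8}z/b$. In that case

$$2(1-\omega^{-6}-\omega^{-8})^2z^2\le V\le2(1-\omega^{-6}+\omega^{-8})^2z^2. \tag{3.12}$$

Let $\varepsilon=\varepsilon_0$, and choose the gain that makes $f=0$. All eigenvalues of the closed-loop drift have real part $-1+\varepsilon$. If this gain is not a stabilizer, take $\Theta$ as in (2.2). Lemma 3.2(a) applies, and $2(1-\varepsilon)z^2\le(1+\varepsilon)V$. By (3.12), $z=0$. Then $\|y\|=0$, so all $\kappa_j$ vanish and $\Theta=0$. This is a contradiction.

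Now let $\varepsilon=-\varepsilon_0$, and take any stabilizer. Let $\Theta=\Theta_0+\Phi(\Theta)$, where $\Theta_0\preceq I$ is the projection onto the $Z$ coordinates. Then $\kappa_j=\sqrt{1+\varepsilon}\,\|Y_{m_j}\|/(2N)$ and

$$2(1-\varepsilon)z^2=1+(1+\varepsilon)\big(V+\omega^{-2}\|f\|^2\big).$$

This gives $z\ge1/2$ and $\|f\|\le2\omega z$. Inserting (3.12) improves the latter bound to $\|f\|\le3\omega^{-2}z$. By Lemma 3.2(b), the cost is at least $\mu_{N-1}^2\ge\omega_N^2/(4\omega^2)\ge\omega_N$. ∎

**Remark 1.** The system $\mathcal Q$ has rank-one noise and bounded coefficients, but its binary size is exponential. So the dependence of Proposition 3.1 on bit length cannot be replaced by a dependence on magnitude.

**Lemma 3.4.** One can compute, in time polynomial in $N$, a rational single-input system $\mathcal M$ such that $\mathcal M^{\varepsilon_0}$ is stabilizable and $J_0^*(\mathcal M^{-\varepsilon_0})\ge\omega_N/4$.

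*Proof.* We represent numbers by polynomials in $x$. Define the *value* of $(a,\eta)\in\mathbb R\times\mathbb R^q$ as $a+x^\top\eta$. Define the value of $(a,H)\in\mathbb R\times\mathbb R^{q\times q}$ as $a+x^\top Hx$. Consider the rational linear maps

$$\iota(a,\eta)=\Big(a+\sum_ka_k\eta_k,\ \sum_k\eta_kS_k\Big),\qquad \mathsf m_k(a,\eta)=\big(aa_k,\ aS_k+e_k\eta^\top\big).$$

By (3.7), $\iota$ preserves values and $\mathsf m_k$ multiplies them by $x_k$.

The states of $\mathcal M$ are $\mathbf Y_l=(\cdot,\eta^l)\in\mathbb R\times\mathbb R^q$ for $l<r$, and $\mathbf Z_i=(\cdot,H_i)\in\mathbb R\times\mathbb R^{q\times q}$. They obey (3.8) with three changes:

- $x_kY_0$ is replaced by $\mathsf m_k\mathbf Y_0$.
- $f$ is replaced by $\mathbf Z_1+\sum_{l\le r}\big(\bar\gamma_{k(l)}\,\iota+\mathsf m_{k(l)}\big)\mathbf Y_l$.
- $\mathbf Y_r=(u,\eta^r)$, where $u$ is the scalar input, $\eta^r=-\lambda\sum_iH_i^\top e_i$ and $\lambda=2^{-r-1}/(bq)$.

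All coefficients have polynomial size. The values of the states obey $\mathcal Q$ exactly, with input $u'=u+x^\top\eta^r$.

*The cost.* Let $\mathsf V$ map the state and $u$ to the values and $u'$. Let $\mathsf V_0$ be its state part. Then $\|\mathsf V\|\le2$ and $\mathsf V_0\mathsf V_0^\top\succeq I$. If $\Xi$ is $0$-feasible for $\mathcal M^{-\varepsilon_0}$, then $\mathsf V\Xi\mathsf V^\top$ is $0$-feasible for $\mathcal Q^{-\varepsilon_0}$. Lemmas 2.2 and 3.3 give the lower bound.

*Stabilizability.* Choose $u$ so that $u'$ is a stabilizing feedback for $\mathcal Q^{\varepsilon_0}$. In the coordinates (values, $\eta$, $H$), the closed loop of $\mathcal M^{\varepsilon_0}$ is block triangular. By Lemma A.1(b), it suffices to show that the $(\eta,H)$ block is stable.

The coefficients of this block differ by $\lesssim\omega^{-1}$ from those of the system

$$\begin{aligned}d\eta^l&=(\eta^{l+1}-\eta^l)\,dt+\frac1{2N}\sum_{1\le j<N,\ l_j=l}\eta^{m_j}\,dW_j,\\ dH_i&=-H_i\,dt+\sum_k\big(H_k/b+e_k(\eta^0)^\top\big)dW_{ik}.\end{aligned} \tag{3.13}$$

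This system has size $N^{O(1)}$ and does not depend on $\omega$. If it is stable, Cramer's rule gives $\|P\|\lesssim1$ for the solution of $\mathcal T(P)=-I$. The same $P$ then proves stability of the perturbed block.

The drift of (3.13) is Hurwitz. Suppose that (2.2) holds. Then $\Theta$ is block diagonal, and its blocks at the $H_i$ are equal. Call their trace $\sigma$. We have $\|H_k\|^2=\sigma/2$ and $\|\eta^r\|^2=\lambda^2\sigma/2$. Moreover,

$$\|\eta^l\|^2\le\|\eta^r\|^2+\frac1{8N^2}\sum_j\|\eta^{m_j}\|^2,$$

so $\|\eta^l\|^2\le\lambda^2\sigma$ for every $l$.

A kick $H$ in the block $H_k$ produces $H_k=e^{-t}H$ and $\eta^0=-\lambda e^{-t}\frac{t^r}{r!}H^\top e_k$. The integrated inner product of $H_k$ and $e_k(\eta^0)^\top$ is then $-\lambda2^{-r-1}|H^\top e_k|^2$. Summing over the kicks and over $k$, we get

$$\sigma\le\sum_k\|H_k/b+e_k(\eta^0)^\top\|^2\le\big(1-2^{-r}\lambda/b+q\lambda^2\big)\sigma .$$

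The factor is less than one. Hence $\sigma=0$, and then $\Theta=0$. This contradiction proves that (3.13) is stable. ∎

The next lemma uses a Laguerre filter to make one Brownian motion imitate several.

**Lemma 3.5.** From a rational system $\mathcal S$ one can compute, in polynomial time, a rational system $\hat{\mathcal S}$ with the same inputs and one Brownian motion, such that the following hold for $0<\varepsilon<1$.

- (a) If $\mathcal S^\varepsilon$ is stabilizable, then $\hat{\mathcal S}$ achieves decay rate $\varepsilon$.
- (b) $J^*_\varepsilon(\hat{\mathcal S})\ge J_0^*(\mathcal S^{-\varepsilon})$.

*Proof.* Let $\Delta$ be the $d\times d$ matrix with ones above the diagonal and zeros elsewhere. For a positive integer $h$, put $\mathbf a=-2h^2(I+2\Delta)$ and $\mathbf c=2h\mathbf 1^\top$. Then $\mathbf a$ is Hurwitz and $\mathbf a+\mathbf a^\top=-\mathbf c^\top\mathbf c$.

Choose $h$ of polynomial size so that the solution of $\mathbf a^\top P_0+P_0\mathbf a=-I$ has norm at most $1/8$. Define $\hat{\mathcal S}$ by

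$$dX=(AX+Bu)\,dt+(\mathbf c\otimes I)\xi\,dW,\qquad d\xi=(\mathbf a\otimes I)\xi\,dt+\sum_ie_i\otimes(C_iX+D_iu)\,dW .$$

For $\delta=\pm\varepsilon$, put $\Gamma_\delta=I+4\delta P_0$. Then $\|\Gamma_\delta-I\|\le\varepsilon/2$, and

$$(\mathbf a+\delta I)^\top\Gamma_\delta+\Gamma_\delta(\mathbf a+\delta I)+\mathbf c^\top\mathbf c=-2\delta(2I-\Gamma_\delta). \tag{3.14}$$

Suppose that $K$ and $P$ satisfy Lemma 2.1(b) for $\mathcal S^\varepsilon$. By (3.14), the feedback $u=KX$ and the matrix $\operatorname{diag}(P,\Gamma_\varepsilon\otimes P)$ satisfy it for $\hat{\mathcal S}$ with drift shifted by $\varepsilon I$. This proves (a).

Now take an $\varepsilon$-feasible matrix for $\hat{\mathcal S}$, with $(X,u)$ block $\Xi$ and $\xi$ block $\Xi'$. Pair the $\xi$ block of its inequality with $\Gamma_{-\varepsilon}\otimes vv^\top$, for arbitrary $v$. By (3.14),

$$(\mathbf c\otimes I)\,\Xi'\,(\mathbf c\otimes I)^\top\succeq(1-\varepsilon)\sum_i[C_i\ D_i]\,\Xi\,[C_i\ D_i]^\top .$$

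The $X$ block of the inequality then shows that $\Xi$ is $0$-feasible for $\mathcal S^{-\varepsilon}$. Lemma 2.2 gives (b). ∎

**Theorem 3.2.** For all sufficiently large $N$ one can compute, in time polynomial in $N$, a rational system

$$dX=(AX+Bu)\,dt+(CX+Du)\,dW$$

with one input and one Brownian motion that has the following properties.

- (a) Decay rate one is achievable.
- (b) $J^*_0\ge J_1^*\ge2^{3^N}$.
- (c) Every stabilizer satisfies $\|K\|\ge2^{2^N}$.

In particular, no polynomial-time algorithm outputs a stabilizer in binary for all rational systems with one input, one Brownian motion and achievable decay rate one.

*Proof.* Apply Lemma 3.5 to $\mathcal M$ with $\varepsilon=\omega^{-8}$. Multiply the resulting drift by $\omega^8$ and the diffusion by $\omega^4$. This change of time scale gives (a). It also gives $J_1^*\ge\omega_N/(4\omega^8)\ge2^{3^N}$, which is (b). The size is $N^{O(1)}$, so Lemma A.1(c) gives (c). ∎

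**Remark 2.** Run the discount method of [1] on this system, with identity weights and initial second moment, $\alpha_0\ge1$, and parameter $\zeta>1$. A step from $\alpha$ has length at most $1/(2J_\alpha(K))$, and it multiplies the cost by at most $\zeta$ [1, Lemma 3.2]. Each step that ends below $1$ therefore has length at most $\zeta/(2J_1^*)$. The method needs at least $2^{3^N}/\zeta$ iterations.

## 4. An example with two inputs

Theorem 3.1 does not extend to two inputs. Consider

$$dY_i=(9Y_i+Z_i)\,dt+Y_{i+1}\,dW_i,\qquad dZ_i=(9Z_i+Y_{i+2})\,dt,\qquad1\le i\le N, \tag{4.1}$$

where the inputs are $Y_{N+1}$ and $Y_{N+2}$. This system has rank-one noise.

**Theorem 4.1.** System (4.1) achieves every decay rate. For $N\ge2$ it has $J_1^*\ge2^{3^{N-1}}$, and for large $N$ every stabilizer satisfies $\|K\|\ge2^{2^N}$.

*Proof.* Define successors by $Y_i^+=Z_i$ and $Z_i^+=Y_{i+2}$. They arrange the variables in two chains. Assign the exponents $E(Y_i)=4^i$ and $E(Z_i)=8\cdot4^i$. The increments $E(a^+)-E(a)$ are positive and strictly increasing along each chain.

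For $T>1$, put $\Xi_{aa}=T^{2E(a)}$ and $\Xi_{aa^+}=\Xi_{a^+a}=-\frac13T^{E(a)+E(a^+)}$. Set all other entries to zero. Then $\Xi\succ0$.

Divide row and column $a$ of $\mathcal L_\alpha(\Xi)$ by $T^{(E(a)+E(a^+))/2}$, and let $T\to\infty$. The off-diagonal terms $\Xi_{a^+b}$ tend to zero because the increments increase. The terms $(18-2\alpha)\Xi_{ab}$ tend to zero because the increments are positive. The noise terms tend to zero because $2E(Y_{i+1})<E(Y_i)+E(Z_i)$. The limit is $-\frac23I$. So for every $\alpha$, a multiple of some $\Xi$ is $\alpha$-feasible.

For the lower bound, let $K\in\mathcal K^{(1)}$. Regard the matrix $\Xi$ of Lemma 2.2 as an inner product on the variables. Three entries of $\mathcal L_1(\Xi)+I=0$ read

$$\begin{aligned}1+16\|Y_i\|^2+2\langle Y_i,Z_i\rangle+\|Y_{i+1}\|^2&=0,\\16\langle Y_i,Z_i\rangle+\|Z_i\|^2+\langle Y_i,Y_{i+2}\rangle&=0,\\1+16\|Z_i\|^2+2\langle Z_i,Y_{i+2}\rangle&=0.\end{aligned}$$

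The first gives $\|Z_i\|\ge8\|Y_i\|$ and $\|Y_{i+1}\|^2\le2\|Y_i\|\|Z_i\|$. The third gives $\|Y_{i+2}\|\ge\max(8\|Z_i\|,4)$. The second then gives $\|Z_i\|^2\le3\|Y_i\|\|Y_{i+2}\|$.

So the ratios $t_i=\|Y_{i+1}\|/\|Y_i\|$ satisfy $t_{i+1}\ge t_i^3/12$ and $t_1t_2\ge64$. Hence $t_2\ge8$ and $t_{N+1}\ge4\cdot2^{3^{N-1}}$. It follows that $J_1(K)\ge\|Y_{N+2}\|^2\ge2^{3^{N-1}}$. Lemma A.1(c) gives the bound on the gains. ∎

## 5. Conclusion

For rational Itô systems with a decay margin, one input and rank-one noise together allow a stabilizer to be computed in polynomial time. If either assumption is removed, every stabilizer may need exponentially many binary digits. In particular, this happens with one input in the single-noise model of [1].

Algorithm 1 needs the system matrices, and it does not decide stabilizability without a margin. The lower bounds do not exclude compressed descriptions of the gain, such as arithmetic circuits. We also leave open whether Theorem 3.2 persists when $(A,B)$ is required to be controllable.

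## Appendix A. Some helpful lemmas

**Lemma A.1.**

- (a) If all eigenvalues of a $k\times k$ matrix $H$ have modulus at least $\gamma>0$, then $\|H^{-1}\|\le\|H\|^{k-1}/\gamma^k$.
- (b) If $F$ and all $F_i$ are block lower triangular, and both diagonal subsystems are mean-square stable, then so is the whole system.
- (c) Every stabilizer $K$ of a rational system of size $L$ satisfies $\log J_1(K)\le O(n^2)\big(L+\log(2+\|K\|)\big)$.

*Proof.* For (a), the product of the singular values is $|\det H|\ge\gamma^k$.

For (b), take Lyapunov matrices $P_1,P_2$ of the subsystems. Apply Lemma 2.1(b) to $\operatorname{diag}(tP_1,P_2)$ with $t$ large.

For (c), write $J_1(K)=\operatorname{Tr}\big[(2-\mathcal T)^{-1}(I+K^\top K)\big]$. Since $\mathcal T$ is Hurwitz, part (a) applies with $\gamma=2$. ∎

**Lemma A.2.** Let $P,R$ be coprime nonzero integer polynomials whose degrees and coefficient lengths are at most $\ell\ge2$. Put $e=\deg P-\deg R$. There is $M=2^{\ell^{O(1)}}$ with the following properties.

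- (a) All roots have modulus at most $M$, and $|s|^e/M\le|P(s)/R(s)|\le M|s|^e$ for $|s|\ge M$.
- (b) At every root of $R$, we have $|P|\ge1/M$.
- (c) If $0<\delta\le1$ and $s$ is at distance at least $\delta$ from the roots of $R$, then $|P(s)/R(s)|\le M\delta^{-\ell}\langle s\rangle^e$.

*Proof.* Parts (a) and (c) follow from Cauchy's root bound and the factorization into linear factors. For (b), use the identity $UP+VR=\operatorname{Res}(P,R)$. The resultant is a nonzero integer. The coefficients of $U$ are minors of the Sylvester matrix, so Hadamard's inequality bounds them. ∎

## References

[1] X. Zhang, G. Jia, Computing stabilizing feedback gains for stochastic linear systems via policy iteration method, arXiv:2508.05214 (2025).

[2] N. Li, X. Li, J. Peng, Z. Q. Xu, Stochastic linear quadratic optimal control problem: a reinforcement learning method, IEEE Trans. Automat. Control 67 (2022).

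[3] A. Lamperski, Computing stabilizing linear controllers via policy iteration, IEEE Conference on Decision and Control (2020).

[4] J. Perdomo, J. Umenberger, M. Simchowitz, Stabilizing dynamical systems via policy gradient methods, NeurIPS (2021).

[5] X. Cao, B.-C. Wang, Y. Cao, Stabilizer design for policy iteration in stochastic linear quadratic control: a spectrum-assignment approach, arXiv:2608.05953 (2026).

[6] H. Jia, Y.-H. Ni, G. Wang, Stabilizing rate of stochastic linear systems with multiplicative noise, arXiv:2512.06349 (2025).

[7] Q. Lü, Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975 (2026).

[8] M. Ait Rami, X. Y. Zhou, Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls, IEEE Trans. Automat. Control 45 (2000).

[9] T. Damm, Rational Matrix Equations in Stochastic Control, Springer, 2004.

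[10] L. Porkolab, L. Khachiyan, On the complexity of semidefinite programs, J. Global Optim. 10 (1997).

[11] S. P. Tarasov, M. N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, Discrete Appl. Math. 156 (2008).

[12] A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang, Complexity of output feedback stabilization, arXiv:2609.20636 (2026).

[13] Z. Liu, Computational complexity of static output feedback stabilization, arXiv:2610.00390 (2026).

[14] J. L. Willems, J. C. Willems, Feedback stabilizability for stochastic systems with state and control dependent noise, Automatica 12 (1976).

[15] J. C. Willems, Almost invariant subspaces: an approach to high gain feedback design, Part I, IEEE Trans. Automat. Control 26 (1981).

[16] D. Hinrichsen, A. J. Pritchard, Stability radii of systems with stochastic uncertainty and their optimization by output feedback, SIAM J. Control Optim. 34 (1996).

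[17] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
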